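\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Id}{\mathrm{Id}}

\title{Global worst-case generation\\ by Jacobian ascent on transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Descent Ascent (GDA) for Wasserstein minimax problems moves every generated sample uphill separately. If the transport penalty is too weak to make the inner problem concave, the resulting distribution can be far from the worst case. We ask what happens when the same gradient moves the \emph{input} of the transport map instead of its output. This multiplies the gradient by the Jacobian of the map. We prove that this step, followed by a local average, has no spurious fixed points. For every smooth Lipschitz loss and every penalty, it converges geometrically to a map that is globally optimal up to the order of the step size. With suitable parameters, all iterates are Brenier maps. In a single loop with stochastic descent on the decision model, it finds an $\varepsilon$-stationary point of the true worst-case risk, together with an $\varepsilon^2$-optimal generator, in $O(\varepsilon^{-4})$ iterations. No concavity, Polyak--{\L}ojasiewicz condition or maximization oracle is used. Global convergence fails if either the Jacobian or the average is removed. The iterations act on functions on $\R^d$. Their number is polynomial in $d$ for Gaussian data, although the cost of carrying them out cannot be polynomial in general.
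\end{abstract}

\section{Introduction}

A stress test is informative only if its scenarios are close to the most damaging ones. A generator that stops at a local maximum of the loss understates the risk, and a model trained against it may be stationary for the wrong objective. This matters most under large distribution shifts, where the adversary's problem is not concave. We study whether a gradient method can avoid this failure by using the fact that a generator is a map, and not just a list of samples.

\paragraph{The minimax problem}
Let $P$ be a distribution on $\R^d$ with a density and finite second moment. Let $\ell(\theta,v)$ be the loss of a model $\theta\in\R^p$ at a sample $v$, and let $\gamma>0$. Cheng, Xie, Zhu and Zhu \cite{cheng} formulate worst-case generation as
\begin{equation}\label{eq:minimax}
\min_{\theta}\max_{T\in L^2(P)}L(\theta,T)=\E_{x\sim P}\,h(\theta,T(x);x),
\qquad h(\theta,v;x):=\ell(\theta,v)-\frac{\|v-x\|^2}{2\gamma}.
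\end{equation}
The worst-case risk $\phi(\theta):=\max_TL(\theta,T)$ equals $\max_Q\{\E_Q\ell(\theta,\cdot)-\W(P,Q)^2/(2\gamma)\}$, and an optimal map generates a worst-case distribution $Q=T_\#P$.

\paragraph{The pointwise approach}
The GDA scheme of \cite{cheng} updates the map by
\begin{equation}\label{eq:gda}
T_{k+1}=T_k+\eta\,\partial_TL(\theta_k,T_k),\qquad
\partial_TL(\theta,T)(x)=\partial_v\ell(\theta,T(x))-\frac{T(x)-x}{\gamma}.
\end{equation}
It finds an $\varepsilon$-stationary point of $\phi$ in $O(\varepsilon^{-2})$ iterations if $h(\theta,\cdot\,;x)$ satisfies a Polyak--{\L}ojasiewicz (PL) condition with a unique maximizer. Some such condition is needed. For fixed $\theta$, the update \eqref{eq:gda} runs an independent gradient ascent for each $x$, so a sample caught at a poor local maximum learns nothing from its neighbors. The neural map in \cite{cheng} does connect different inputs, but it is fitted to the samples and does not act back on them.

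\paragraph{Goal and contribution}
The vector $r=\partial_TL$ can displace either end of the map. GDA displaces the output. Displacing the input gives $T(x+\eta r(x))\approx T(x)+\eta\nabla T(x)r(x)$, where $\nabla T$ is the Jacobian. We ask whether this second step is also trapped by local maxima. We show that it is not, once it is followed by averaging over a distance proportional to $\eta$.

\vspace{4pt}
a) For fixed $\theta$ and any $\gamma$, the iterates converge uniformly, at a geometric rate, to a limit that does not depend on the initialization. The limit is within $O(\eta)$ of the \emph{global} maximum (Theorem~\ref{thm:inner}). Neither the rate nor the error depends on the curvature of the loss. Under a further condition on the parameters, every iterate is an optimal transport map, without any projection (Theorem~\ref{thm:brenier}).

\vspace{4pt}
b) The map tracks the global maximizer while $\theta$ moves. A single loop with one data sample per iteration reaches $\|\nabla\phi(\theta_k)\|^2\le\varepsilon^2$ and $\phi(\theta_k)-L(\theta_k,T_k)\le\varepsilon^2$, in expectation, in $O(\varepsilon^{-4})$ iterations. The ratio of the two step sizes is independent of $\varepsilon$ (Theorem~\ref{thm:outer}).

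\vspace{4pt}
c) Both changes to \eqref{eq:gda} are needed. Averaging without the Jacobian has spurious fixed points for arbitrarily small $\eta$ (Proposition~\ref{prop:nojac}). Pointwise methods need $2^{\Omega(d)}$ iterations on instances where ours needs polynomially many (Proposition~\ref{prop:pointwise}).

\vspace{4pt}
As in \cite{cheng}, we count iterations on maps. Unlike \eqref{eq:gda}, our iteration cannot be evaluated one sample at a time, and it does not make global optimization cheap in high dimension. The results concern the dynamics: a first-order step and a linear average remove every trap of the inner problem, without ever comparing two values of the loss.

\subsection{Related works}

\paragraph{Minimax optimization}
Two-scale GDA finds stationary points of the max-function under concavity or a PL condition \cite{lin,yang}. Without such structure, an $O(\varepsilon^{-4})$ rate for its Moreau envelope is known if a global maximization oracle is called at every step \cite{jin}. The recent method of \cite{dong} finds game-stationary points under a local regularity condition, but these need not maximize the inner problem even locally. For general constrained problems, game-stationarity already requires exponentially many queries \cite{bernasconi}.

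\paragraph{Distributionally robust optimization}
For small $\gamma$ the inner problem is strongly concave, and stochastic descent with an inner loop takes $O(\varepsilon^{-4})$ outer steps \cite{sinha}. The closest work on large $\gamma$ is \cite{brenieradv}. It shows that pointwise ascent can violate cyclical monotonicity, and restores this property by reassigning samples or by using input-convex networks. Its bound on the risk, for losses convex in $\theta$, contains the suboptimality of the adversary as an additive term. That suboptimality is what we bound. Local convergence over Gaussian adversaries is proved in \cite{dixit}. Mean-field methods escape local optima by adding noise or by reweighting a mixed strategy \cite{domingo}, whereas we keep one deterministic output per input. We know of no earlier gradient scheme on transport maps with a global guarantee for general nonconcave losses.

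\paragraph{Mirror flows and Hamilton--Jacobi equations}
For a Brenier map $T$, the direction $\nabla T\,\partial_TL$ is formally a Wasserstein mirror gradient in the sense of Deb, Kim, Pal and Schiebinger \cite{deb}, with mirror function $\frac12\W(P,\cdot)^2$. They use it for relative entropy, in connection with the Sinkhorn algorithm. Our analysis views the update as a monotone scheme of Lax--Friedrichs type \cite{crandall} in which the loss is the \emph{Hamiltonian}. Comparison with affine solutions is the idea behind Hopf's formula \cite{hopf,bardi}, which \cite{darbon} uses in the opposite direction, to solve equations by optimization. Preservation of convexity is known for related parabolic equations \cite{giga}. Other Hamilton--Jacobi methods in optimization \cite{chaudhari,osher} take the loss as the \emph{initial datum}. They lead to a soft maximum that is computed afresh for each loss, and so would serve as the inner solver of a double loop.

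\section{The inner problem with $\theta$ fixed}\label{sec:inner}

We define the update, rewrite it for a scalar potential, and state its global convergence. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{The Jacobian ascent update}

Let $K$ be the probability density on $\R^d$ proportional to $e^{-\|z\|/\sigma}$. We use the formula for $\partial_TL$ in \eqref{eq:gda} at every $x\in\R^d$, and set
\begin{equation}\label{eq:update}
T_{k+1}=K*\big(T_k+\eta\,\nabla T_k\,\partial_TL(\theta_k,T_k)\big).
\end{equation}
Throughout the paper the parameters satisfy
\begin{equation}\label{eq:cfl}
0<\eta\le\gamma/2,\qquad \sigma\ge4G\eta,
\end{equation}
where $G$ is the Lipschitz constant introduced below. We write $\alpha:=\eta/\gamma$ and $\beta:=1-\alpha$.

\subsection{Assumptions and the optimality gap}

The following two assumptions are in force in all statements.

\begin{assumption}[Loss]\label{as:loss}
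For some $l_0,G>0$, the gradient $\nabla\ell$ is $l_0$-Lipschitz on $\R^p\times\R^d$, and $\|\partial_v\ell\|\le G$.
\end{assumption}

\begin{assumption}[Reference distribution]\label{as:ref}
The density of $P$ is bounded above by a function $\rho\in W^{2,1}(\R^d)$.
\end{assumption}

The bound on $\partial_v\ell$ keeps $\phi$ finite for all $\gamma$. Assumption~\ref{as:ref} covers every bounded density with compact support, and every finite mixture of nondegenerate Gaussians. It enters through
\[
m:=\int\rho,\qquad D:=\int\big(d\cdot\rho+\gamma G\|\nabla\rho\|+\gamma^2G^2|\Delta\rho|\big).
\]
For $P=N(0,s^2I_d)$ we can take $m=1$ and $D\le d+\sqrt d\,\gamma G/s+\sqrt{2d}\,(\gamma G/s)^2$.

Let $h^*(\theta;x):=\max_vh(\theta,v;x)$. We measure the suboptimality of a map by
\[
\Gamma(\theta,T):=\int\big[h^*(\theta;x)-h(\theta,T(x);x)\big]\rho(x)\,dx\ \ge\ \phi(\theta)-L(\theta,T).
\]
The next lemma is auxiliary. It uses the fact that $x$ acts on $h$ as a random linear perturbation, and such perturbations are known to stabilize nonconvex maximizers in $L^1$ \cite{suggala}. Set $\kappa:=\pi\gamma l_0D$ and $\Lambda:=l_0(1+\kappa)$.

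\begin{lemma}\label{lem:growth}
For every $\theta$ and Lebesgue-a.e.\ $x$, the function $h(\theta,\cdot\,;x)$ has a unique maximizer $T^*(\theta)(x)$, which lies within $\gamma G$ of $x$. For all $\theta,\theta'$ and $T$:

i) $\|T-T^*(\theta)\|_{L^1(\rho)}^2\le2\pi\gamma D\,\Gamma(\theta,T)$.

ii) $\Gamma(\theta',T^*(\theta))\le\frac{l_0\kappa}{2}\|\theta'-\theta\|^2$.

iii) $\phi$ is differentiable, $\|\partial_\theta L(\theta,T)-\nabla\phi(\theta)\|^2\le2\Lambda\Gamma(\theta,T)$, and
\[
\phi(\theta')\le\phi(\theta)+\nabla\phi(\theta)\cdot(\theta'-\theta)+\tfrac\Lambda2\|\theta'-\theta\|^2 .
\]
\end{lemma}

The lemma does not bound $\Gamma$ in terms of $\|\partial_TL\|$, as a PL condition would. Making $\Gamma$ small is the task of the update.

\subsection{The potential and a comparison principle}

We call a map \emph{admissible} if it equals $\Id+\gamma\nabla(K*w)$ for a $G$-Lipschitz function $w$, its \emph{potential}. The identity is admissible, with $w=0$.

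\begin{lemma}\label{lem:potential}
If $T_k$ is admissible with potential $w_k$, then $T_{k+1}$ is admissible with potential
\begin{equation}\label{eq:potential}
w_{k+1}(x)=\beta\,(K*w_k)(x)+\alpha\,h(\theta_k,T_k(x);x).
\end{equation}
\end{lemma}

The Jacobian is what turns the increment of the map into a gradient, and so makes \eqref{eq:potential} possible. By \eqref{eq:potential}, the potential at $x$ is a running average of the payoffs that the maps have earned near $x$. The central observation is that it also dominates, up to a small error, the average payoff of \emph{every} competitor $v$.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $w_0=0$ and let $(\theta_k)$ be any sequence. For all $k\ge0$ and $x,v\in\R^d$,
\[
w_{k+1}(x)\ge\sum_{j=0}^k\alpha\beta^{k-j}h(\theta_j,v;x)-\beta^{k+1}\frac{\|v-x\|^2}{2\gamma}-\frac{d(d+1)\sigma^2}{2\eta}.
\]
\end{lemma}

The reason is as follows. Where the potential nearly touches a paraboloid $a-\|v-x\|^2/(2\gamma)$ from above, the two have nearly the same gradient after averaging. This forces $T_k(x)\approx v$, so the map earns nearly the payoff of $v$ there, and the paraboloid cannot overtake the potential. No ascending path from $x$ to $v$ is required.

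Comparing the two descriptions of $w_{k+1}$ bounds the gap. Define the bias
\begin{equation}\label{eq:bias}
B:=\frac{(d+1)D\sigma^2}{2\eta},\qquad\text{so that}\quad B=8(d+1)DG^2\eta\quad\text{if }\sigma=4G\eta .
\end{equation}

\begin{lemma}[Tracking]\label{lem:tracking}
Let $T_0=\Id$ and let $(\theta_k)$ be any sequence. For all $k\ge0$,
\[
\sum_{j=0}^k\alpha\beta^{k-j}\,\Gamma(\theta_j,T_j)\le B+\frac\Lambda2\sum_{j=0}^k\alpha\beta^{k-j}\|\theta_k-\theta_j\|^2+\beta^{k+1}\frac{m\gamma G^2}{2}.
\]
\end{lemma}

\subsection{Convergence to the worst case}

\begin{theorem}[Global convergence]\label{thm:inner}
Let $\theta_k\equiv\theta$. There is a map $T_\infty$ such that, for every admissible $T_0$ and every $k$, the iterates \eqref{eq:update} satisfy
\begin{align}
\sup_x\|T_k(x)-T_\infty(x)\|&\le2\gamma G(1+2dk)\,e^{-k\eta/\gamma},\label{eq:uniform}\\
\phi(\theta)-L(\theta,T_k)&\le B+4\gamma G^2(1+2dk)\,e^{-k\eta/\gamma}.\label{eq:innergap}
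\end{align}
Moreover, $\|T_\infty-T^*(\theta)\|_{L^1(P)}^2\le2\pi\gamma DB$.
\end{theorem}

In particular, no admissible map other than $T_\infty$ is a fixed point. Given $0<\delta\le\gamma G^2$, put $n=16(d+1)D\gamma G^2/\delta$, $\eta=\gamma/n$ and $\sigma=4G\eta$. Then $T_k$ is globally $\delta$-optimal after $O(n\log n)$ iterations. This count does not involve $l_0$, and it has no factor exponential in the height of the barriers between local maxima.

\begin{theorem}[Brenier iterates]\label{thm:brenier}
Let $T_0=\Id$, let $(\theta_k)$ be any sequence, and suppose in addition that
\begin{equation}\label{eq:brenier}
\eta l_0+(3+\gamma l_0)\,G\eta/\sigma\le1 .
\end{equation}
Then every $T_k$ is the gradient of a convex function. Hence it is the optimal transport map from $P$ to $(T_k)_\#P$.
\end{theorem}

Condition \eqref{eq:brenier} holds if $\eta\le1/(2l_0)$ and $\sigma=2(3+\gamma l_0)G\eta$. With this choice we still have $B=O(\eta)$.

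\begin{remark}[The order of the bias]
Let $d=1$, let $P$ have a positive continuous density, and suppose $f(v)=v^2/2-\gamma\ell(\theta,v)$ is not convex. Then $f$ exceeds its convex envelope by some $c>0$ on a bounded interval $I$. By the Fenchel--Young inequality, $h^*(\theta;x)-h(\theta,v;x)\ge c/\gamma$ for all $x$ and all $v\in I$. An admissible map has displacement at most $\gamma G$ and is $(1+\gamma G/\sigma)$-Lipschitz. It therefore sends $P$-mass $\Omega(\sigma)$ into $I$ as $\sigma\to0$. So the order $\eta$ in \eqref{eq:bias} cannot be improved.
\end{remark}

\section{The min-max problem in a single loop}\label{sec:outer}

We now update both variables simultaneously, starting from $\theta_0$ and $T_0=\Id$. With independent samples $x_k\sim P$, the scheme is
\begin{equation}\label{eq:scheme}
\begin{cases}
\theta_{k+1}\leftarrow\theta_k-\tau\,\partial_\theta\ell(\theta_k,T_k(x_k)),\\
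T_{k+1}\leftarrow K*\big(T_k+\eta\,\nabla T_k\,\partial_TL(\theta_k,T_k)\big).
\end{cases}
\end{equation}
The second line uses no data, so $N$ iterations consume $N$ samples. Let $S:=l_0\big(\gamma G+(\E_P\|x-\E_Px\|^2)^{1/2}\big)$.

\begin{theorem}[Nonconvex-nonconcave minimax]\label{thm:outer}
Suppose $\Delta_\phi:=\phi(\theta_0)-\inf\phi$ is finite, and let $\tau=\eta/(6\gamma\Lambda)$. For every $N\ge\gamma/\eta$, the scheme \eqref{eq:scheme} satisfies
\begin{multline*}
\frac1N\sum_{k=0}^{N-1}\E\Big[\|\nabla\phi(\theta_k)\|^2+\|\partial_\theta L(\theta_k,T_k)\|^2+\Lambda\big(\phi(\theta_k)-L(\theta_k,T_k)\big)\Big]\\
\le\frac{4\gamma\Lambda(6\Delta_\phi+m\gamma G^2)}{\eta N}+16\Lambda B+\frac{\eta S^2}{\gamma}.
\end{multline*}
\end{theorem}

If $\sigma$ is a fixed multiple of $\eta$, the right side is $O(1/(\eta N)+\eta)$. It is therefore at most $\varepsilon^2$ for suitable $\eta\sim\varepsilon^2$ and $N=O(\varepsilon^{-4})$. For $P=N(0,I_d)$, with $\gamma,G,l_0,\Delta_\phi$ fixed, one can take $\eta\sim\varepsilon^2/d^3$ and $N=O(d^4/\varepsilon^4)$.

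Since $h(\theta,\cdot\,;x)$ is $(l_0+1/\gamma)$-smooth, we have $\|\partial_TL\|_{L^2(P)}^2\le2(l_0+1/\gamma)(\phi-L)$. The theorem thus controls all three stationarity measures of \cite[Theorem 2.4]{cheng}, and the global gap as well. The exponent $4$ is larger than the exponent $2$ obtained there under the PL condition with exact expectations. It equals the exponent obtained in \cite{sinha} from samples, under strong concavity.

\section{Both modifications are needed}\label{sec:needed}

In this section the losses do not depend on $\theta$, which we omit. One might suspect that averaging alone explains Theorem~\ref{thm:inner}, since it lets good values spread between neighbors. It does not.

\begin{proposition}[No Jacobian]\label{prop:nojac}
Let $d=2$, $\gamma=1$ and $P=N(0,I_2)$. There are constants $G,l_0,c>0$ with the following property. For all sufficiently small $\eta$, with $\sigma=4G\eta$, there are a loss satisfying Assumption~\ref{as:loss} and an admissible Brenier map $T$ such that
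\[
T=K*\big(T+\eta\,\partial_TL(T)\big)\qquad\text{and}\qquad\phi-L(T)\ge c .
\]
\end{proposition}

Started from the same map with the same parameters, \eqref{eq:update} reduces the gap to $O(\eta)$. We make no claim about the stability of this fixed point.

In the other direction, a method without averaging computes $T_k(x)$ from information at a few points. The standard hidden-bump argument \cite{nemirovski} applies to all such methods.

\begin{proposition}[No averaging]\label{prop:pointwise}
Let $\gamma=4$ and $P=N(0,I_d/d)$. There is a random loss, satisfying Assumption~\ref{as:loss} with absolute constants $G,l_0$, for which the following holds. If a possibly randomized procedure computes each $T(x)$ from the values and derivatives of $\ell$ at no more than $n$ adaptively chosen points, then
\[
\E[\phi-L(T)]\ge\tfrac34-(n+1)2^{-d}.
\]
\end{proposition}

This covers $n$ steps of \eqref{eq:gda}, with or without momentum, noise or restarts. It also covers any number of steps of \eqref{eq:update} from $\Id$ with the convolution deleted, since the loss in the proof vanishes outside a small ball and that iteration never moves a point outside the ball. On the same instances $D=O(d^{3/2})$, so Theorem~\ref{thm:inner} gives gap $1/4$ after $O(d^{5/2}\log(d+1))$ iterations.

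\section{Algorithm with a fitted potential}\label{sec:practice}

An implementation would store $w_k$ on a grid or in a network, and fit $w_{k+1}$ to the right side of \eqref{eq:potential}. This is a scalar counterpart of the matching step of \cite{cheng}, except that the fitted function now drives the next iteration. The Jacobian never has to be formed. The target is $G$-Lipschitz by Lemma~\ref{lem:potential}, and fitting errors do not accumulate.

\begin{proposition}[Inexact matching]\label{prop:inexact}
Let $w_0=0$ and $T_k=\Id+\gamma\nabla(K*w_k)$, and update $\theta_k$ as in \eqref{eq:scheme}. Suppose that each $w_{k+1}$ is $G$-Lipschitz, is chosen independently of $x_{k+1},x_{k+2},\dots$, and differs from the right side of \eqref{eq:potential} by at most $\alpha\zeta$ everywhere. Then Lemma~\ref{lem:tracking} and Theorem~\ref{thm:outer} hold with $B+2m\zeta$ in place of $B$.
\end{proposition}

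The dimension takes its toll in this uniform fit. By Proposition~\ref{prop:pointwise}, any implementation that is accurate for all losses must evaluate the loss at exponentially many points. This is the case for every method with a global guarantee.

\section{Discussion}

The local maxima that obstruct GDA in \eqref{eq:minimax} depend on how the transport map is moved. They trap the $L^2(P)$ gradient step, but not the averaged Jacobian step, which also keeps the generator an optimal transport map.

Our results are theoretical, and we have not tested the update with neural potentials. Such potentials are trained in mean square, so it would be useful to know what remains of Lemma~\ref{lem:comparison} when the fit is accurate only on average. One would then hope to compete with maxima whose basins carry enough mass. We also do not know whether the exponent $4$ can be lowered when expectations are exact, or what the best dependence on $d$ is.

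\appendix
\section{Proofs}\label{app:proofs}

\subsection{Auxiliary lemma}

The kernel belongs to $W^{1,1}$, with $\|\nabla K\|=K/\sigma$ a.e.\ and $\int\nabla K=0$. If $Z\sim K$, then $\|Z\|/\sigma$ has the Gamma distribution of shape $d$. Hence $\E\|Z\|=d\sigma$, and $Z$ has covariance $\nu I$ with $\nu:=(d+1)\sigma^2$. By \eqref{eq:cfl}, $2G\eta/\sigma\le1/2\le\beta$. So for every vector $r$ with $\|r\|\le2G$, the kernel $K_r:=\beta K+\eta\,r\cdot\nabla K$ satisfies
\begin{equation}\label{eq:positive}
0\le K_r\le2\beta K,\qquad\int K_r=\beta .
\end{equation}

Write $N_t:=N(0,tI_d)$. The identity $e^{-s}=\int_0^\infty(\pi t)^{-1/2}e^{-t-s^2/(4t)}\,dt$, for $s\ge0$, shows that $K$ is a mixture of the $N_t$. Therefore the convolution power $K^{*n}$ is also such a mixture, in which $t$ has mean $n\nu$.

\begin{lemma}\label{lem:average}
Let $M$ be a mixture of the $N_t$ in which $t$ has mean $\bar t$.

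i) If $f$ is $G$-Lipschitz, then $|\int(M*f-f)\rho|\le\frac{\bar t}{2}G\int\|\nabla\rho\|$.

ii) If $0\le f\le2\gamma G^2$, then $|\int(M*f-f)\rho|\le\frac{\bar t}{2}\gamma G^2\int|\Delta\rho|$.
\end{lemma}

\begin{proof}
It suffices to treat $M=N_t$. In i), the function $N_t*f-f$ is bounded by $G\sqrt{dt}$. Its integral against $\rho$ vanishes as $t\to0$ and has $t$-derivative $-\frac12\int(N_t*\nabla f)\cdot\nabla\rho$. In ii), the integral equals $\int(f-\gamma G^2)(N_t*\rho-\rho)$, and $\|N_t*\rho-\rho\|_{L^1}\le\frac t2\|\Delta\rho\|_{L^1}$.
\end{proof}

We also record an elementary inequality. If $\|v'-x\|\le\gamma G$, then for every $v\in\R^d$,
\begin{equation}\label{eq:onesided}
h(\theta,v;x)-h(\theta,v';x)\le G\|v-v'\|-\tfrac1\gamma(v'-x)\cdot(v-v')\le2G\|v-v'\|.
\end{equation}

\subsection{Proofs in Section~\ref{sec:inner}}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Since $\ell(\theta,\cdot)$ is Lipschitz, maximizers of $h(\theta,\cdot\,;x)$ exist. They satisfy $v-x=\gamma\partial_v\ell(\theta,v)$, so $\|v-x\|\le\gamma G$. The substitution $v=x+y$ shows that $h^*(\theta;\cdot)$ is $G$-Lipschitz. The function
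\[
u(x):=\tfrac12\|x\|^2+\gamma h^*(\theta;x)=\max_v\big\{x\cdot v-\tfrac12\|v\|^2+\gamma\ell(\theta,v)\big\}
\]
is convex, and each maximizer is a subgradient of $u$ at $x$. Hence the maximizer is unique for a.e.\ $x$, and $\phi(\theta)=L(\theta,T^*(\theta))$.

i) Write $T^*=T^*(\theta)$ and $g(x)=h^*(\theta;x)-h(\theta,T(x);x)$. Put $\psi_x(y)=u(x+y)-u(x)-y\cdot T^*(x)$. Testing the maximum that defines $u(x+y)$ with $v=T^*(x)$ and with $v=T(x)$ gives
\[
\psi_x(y)\ge0,\qquad\psi_x(y)\ge y\cdot(T(x)-T^*(x))-\gamma g(x).
\]
Let $y\sim N_{s^2}$. Use the second bound on the half-space where $y\cdot(T(x)-T^*(x))>0$, and the first bound elsewhere. We obtain
\[
\frac{s\|T(x)-T^*(x)\|}{\sqrt{2\pi}}-\frac{\gamma g(x)}2\le\E\psi_x(y)=\frac{ds^2}{2}+\gamma(N_{s^2}*h^*-h^*)(x).
\]
By Lemma~\ref{lem:average} i), the right side integrates against $\rho$ to at most $Ds^2/2$. Thus
\[
\|T-T^*\|_{L^1(\rho)}\le\sqrt{\pi/2}\,\big(Ds+\gamma\Gamma(\theta,T)/s\big),
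\]
and minimizing over $s>0$ proves i).

ii) Let $v=T^*(\theta)$, $v'=T^*(\theta')$ and $A=\|v'-v\|_{L^1(\rho)}<\infty$. The quadratic terms cancel in the sum
\[
\Gamma(\theta',v)+\Gamma(\theta,v')=\int\big[\ell(\theta',v')-\ell(\theta',v)-\ell(\theta,v')+\ell(\theta,v)\big]\rho\le l_0\|\theta'-\theta\|A .
\]
By i), $\Gamma(\theta,v')\ge l_0A^2/(2\kappa)$. Hence $\Gamma(\theta',v)\le l_0\|\theta'-\theta\|A-l_0A^2/(2\kappa)\le\frac{l_0\kappa}2\|\theta'-\theta\|^2$.

iii) By ii), $0\le\phi(\theta')-L(\theta',T^*(\theta))\le\frac{l_0\kappa}2\|\theta'-\theta\|^2$. Since $L(\cdot,T^*(\theta))$ is $l_0$-smooth, it follows that $\nabla\phi(\theta)=\partial_\theta L(\theta,T^*(\theta))$ and that the quadratic upper bound holds. Finally, by i),
\[
\|\partial_\theta L(\theta,T)-\nabla\phi(\theta)\|^2\le l_0^2\|T-T^*(\theta)\|_{L^1(\rho)}^2\le2l_0\kappa\,\Gamma(\theta,T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
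Let $q=K*\nabla w_k$, so that $T_k=\Id+\gamma q$ and $\|q\|\le G$. Since $K\in W^{1,1}$, the field $q$ is $C^1$. Its Jacobian is symmetric because $q$ is a gradient. The field
\[
r:=\partial_TL(\theta_k,T_k)=\partial_v\ell(\theta_k,T_k)-q
\]
satisfies $\|r\|\le2G$. By the chain rule, $x\mapsto h(\theta_k,T_k(x);x)$ has gradient $\nabla T_k\,r+q$. So the function $w_{k+1}$ in \eqref{eq:potential} has gradient $q+\alpha\nabla T_k\,r$, that is,
\begin{equation}\label{eq:V}
\Id+\gamma\nabla w_{k+1}=T_k+\eta\nabla T_k\,r .
\end{equation}
Convolving with $K$ and using $K*\Id=\Id$ gives $T_{k+1}=\Id+\gamma\nabla(K*w_{k+1})$.

For the Lipschitz bound, insert $\nabla T_k=I+\gamma\nabla q$ to get
\begin{align*}
\nabla w_{k+1}(x)&=\beta q(x)+\eta\nabla q(x)\,r(x)+\alpha\,\partial_v\ell(\theta_k,T_k(x))\\
&=\int K_{r(x)}(z)\,\nabla w_k(x-z)\,dz+\alpha\,\partial_v\ell(\theta_k,T_k(x)).
\end{align*}
By \eqref{eq:positive}, the norm is at most $\beta G+\alpha G=G$.
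\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Fix $v$. Let $c=d\nu/(2\eta)$, $a_0=0$ and $a_{k+1}=\beta a_k+\alpha\ell(\theta_k,v)$. The claim is that
\[
e_k(x):=w_k(x)-a_k+\frac{\|v-x\|^2}{2\gamma}+c
\]
is nonnegative for all $k$ and $x$. This is clear for $k=0$. Suppose $e_k\ge0$. Convolution with $K$ adds $d\nu/(2\gamma)=\alpha c$ to the quadratic term, so
\begin{equation}\label{eq:Kw}
K*w_k=K*e_k+a_k-\frac{\|v-\cdot\|^2}{2\gamma}-(1+\alpha)c .
\end{equation}
Differentiating gives $T_k-v=\gamma(\nabla K)*e_k$. Because $e_k\ge0$ and $\|\nabla K\|=K/\sigma$,
\[
\|T_k(x)-v\|\le\frac\gamma\sigma(K*e_k)(x).
\]
By \eqref{eq:onesided} with $v'=T_k(x)$, this implies
\[
\alpha h(\theta_k,T_k(x);x)\ge\alpha h(\theta_k,v;x)-\frac{2G\eta}{\sigma}(K*e_k)(x).
\]
Substituting this and \eqref{eq:Kw} into \eqref{eq:potential}, we find
\[
e_{k+1}\ge\Big(\beta-\frac{2G\eta}\sigma\Big)K*e_k+c-\beta(1+\alpha)c\ge0.\qedhere
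\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
Write $h_j^*=h^*(\theta_j;\cdot)$ and $g_j(x)=h_j^*(x)-h(\theta_j,T_j(x);x)$. We have $h_j^*(x)\le\ell(\theta_j,x)+\gamma G^2/2$. Since $\|T_j(x)-x\|\le\gamma G$, we also have $h(\theta_j,T_j(x);x)\ge\ell(\theta_j,x)-3\gamma G^2/2$. Thus $0\le g_j\le2\gamma G^2$.

Fix $k$, and put $p_j=\alpha\beta^{k-j}$ and $M_j=K^{*(k-j)}$ for $0\le j\le k$. Unrolling \eqref{eq:potential} gives
\begin{equation}\label{eq:unroll}
w_{k+1}=\sum_jp_j\,M_j*(h_j^*-g_j).
\end{equation}
Apply Lemma~\ref{lem:comparison} at $x$ with $v=T^*(\theta_k)(x)$. For a.e.\ $x$ it yields
\begin{align*}
\sum_jp_j(M_j*g_j)(x)\le{}&\sum_jp_j(M_j*h_j^*-h_j^*)(x)+\sum_jp_j\big[h_j^*(x)-h(\theta_j,T^*(\theta_k)(x);x)\big]\\
&+\beta^{k+1}\frac{\gamma G^2}2+\frac{d\nu}{2\eta}.
\end{align*}
Integrate against $\rho$. Apply Lemma~\ref{lem:average} ii) on the left, Lemma~\ref{lem:average} i) to the first sum on the right, and Lemma~\ref{lem:growth} ii) to the second. Since $\sum_jp_j(k-j)\le1/\alpha$, the two averaging errors and the last term add up to at most
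\[
\frac{\nu}{2\alpha}\Big(\gamma G^2\int|\Delta\rho|+G\int\|\nabla\rho\|\Big)+\frac{d\nu m}{2\eta}=\frac{\nu D}{2\eta}=B.
\]
As $l_0\kappa\le\Lambda$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
$\bullet$ Forgetting the initialization:
Consider two admissible runs with potentials $w_k$ and $w_k'$, and let $f_k=w_k-w_k'$. Then $T_k-T_k'=\gamma(\nabla K)*f_k$. The segment from $T_k(x)$ to $T_k'(x)$ stays within $\gamma G$ of $x$, so the average $r(x)$ of $\partial_vh(\theta,\cdot\,;x)$ along it has norm at most $2G$. Subtracting the two recursions \eqref{eq:potential} gives
\[
f_{k+1}(x)=\int K_{r(x)}(z)\,f_k(x-z)\,dz .
\]
Let $\epsilon_k=\sup|f_k-\beta^kf_0|$. Since $f_0$ is $2G$-Lipschitz, \eqref{eq:positive} and $\E\|Z\|=d\sigma$ imply
\[
\epsilon_{k+1}\le\beta\epsilon_k+4Gd\sigma\beta^{k+1},\qquad\text{and hence}\qquad\epsilon_k\le4Gd\sigma k\beta^k .
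\]
Therefore
\[
\sup_x\|T_k(x)-T_k'(x)\|\le\gamma\big(2G\beta^k+\epsilon_k/\sigma\big)\le2\gamma G(1+2dk)\beta^k .
\]
Taking $w_0'=w_n$, so that $T_k'=T_{k+n}$, shows that $(T_k)$ is uniformly Cauchy. Letting $n\to\infty$ gives \eqref{eq:uniform}. The same bound for arbitrary $w_0'$ shows that the limit $T_\infty$ is the same for all runs.

$\bullet$ Optimality of the limit:
We may take $T_0=\Id$. By \eqref{eq:onesided} and uniform convergence, $\Gamma(\theta,T_j)\to\Gamma(\theta,T_\infty)$. Letting $k\to\infty$ in Lemma~\ref{lem:tracking}, with $\theta_j\equiv\theta$, gives $\Gamma(\theta,T_\infty)\le B$. For any admissible run, \eqref{eq:onesided} gives
\[
L(\theta,T_\infty)-L(\theta,T_k)\le2G\sup_x\|T_k(x)-T_\infty(x)\|,
\]
which proves \eqref{eq:innergap}. The $L^1$ bound follows from Lemma~\ref{lem:growth} i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brenier}]
Let $V_k=\Id+\gamma\nabla w_k$, so that $T_k=K*V_k$. We show by induction that $V_k$ is Lipschitz and $\nabla V_k\succeq0$ a.e. This holds for $V_0=\Id$.

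Assume it for $k$, and let $A=\nabla T_k=K*\nabla V_k\succeq0$. Then $A$ is $C^1$ with bounded derivatives. For fixed vectors $e,b$, with $\partial_b$ the directional derivative,
\begin{equation}\label{eq:harnack}
|e^\top(\partial_bA)e|\le\frac{\|b\|}\sigma\,e^\top Ae,\qquad
\|Ae\|^2\le\Big(1+\frac{\gamma G}\sigma\Big)e^\top Ae .
\end{equation}
The first bound uses $e^\top\nabla V_k\,e\ge0$ and $\|\nabla K\|=K/\sigma$. The second uses $0\preceq A\preceq(1+\gamma G/\sigma)I$, which follows from $\|\nabla w_k\|\le G$.

The field $r=\partial_TL(\theta_k,T_k)$ is bounded and Lipschitz. So by \eqref{eq:V}, $V_{k+1}=T_k+\eta Ar$ is Lipschitz, and a.e.
\[
e^\top\nabla V_{k+1}\,e=e^\top Ae+\eta\,e^\top(\partial_eA)r+\eta\,(Ae)\cdot\partial_er .
\]
The matrix $A$ is the Hessian of a $C^3$ function, so $e^\top(\partial_eA)r=e^\top(\partial_rA)e$. Also,
\[
\partial_er=\partial_e\big[\partial_v\ell(\theta_k,T_k)\big]-(Ae-e)/\gamma,
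\]
where the first term has norm at most $l_0\|Ae\|$. Using \eqref{eq:harnack} and $\|r\|\le2G$, we get
\begin{align*}
e^\top\nabla V_{k+1}\,e&\ge\Big[1-\frac{2G\eta}\sigma-\eta\Big(l_0+\frac1\gamma\Big)\Big(1+\frac{\gamma G}\sigma\Big)+\frac\eta\gamma\Big]e^\top Ae\\
&=\Big[1-\eta l_0-(3+\gamma l_0)\frac{G\eta}\sigma\Big]e^\top Ae\ge0 .
\end{align*}
This completes the induction. Each $T_k$ is thus a gradient with positive semidefinite Jacobian, and it is optimal by Brenier's theorem \cite{brenier}.
\end{proof}

\subsection{Proof in Section~\ref{sec:outer}}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Write $b_k=\partial_\theta L(\theta_k,T_k)$ and $\Gamma_k=\Gamma(\theta_k,T_k)$, so that $\theta_{k+1}=\theta_k-\tau(b_k+\xi_k)$ with $\xi_k$ a martingale difference sequence. Comparing $\partial_\theta\ell(\theta_k,T_k(x_k))$ with $\partial_\theta\ell(\theta_k,\E_Px)$ shows that $\E\|\xi_k\|^2\le S^2$. All expectations below are finite, because $\nabla\ell$ grows at most linearly. Set
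\[
X=\sum_{k<N}\E\|\nabla\phi(\theta_k)\|^2,\qquad Y=\sum_{k<N}\E\|b_k\|^2,\qquad W=\Lambda\sum_{k<N}\E\Gamma_k,
\]
and note that $\Lambda\tau=\alpha/6\le1/12$.

$\bullet$ Descent of $\phi$:
By Lemma~\ref{lem:growth} iii),
\[
\E\phi(\theta_{k+1})\le\E\Big[\phi(\theta_k)-\tau\nabla\phi(\theta_k)\cdot b_k+\frac{\Lambda\tau^2}2\big(\|b_k\|^2+S^2\big)\Big]
\]
and $2\nabla\phi(\theta_k)\cdot b_k\ge\|\nabla\phi(\theta_k)\|^2+\|b_k\|^2-2\Lambda\Gamma_k$. Summing over $k$ and dividing by $\tau$ gives
\begin{equation}\label{eq:descent}
\frac X2+\frac{11Y}{24}\le\frac{6\Lambda\Delta_\phi}\alpha+W+\frac{N\alpha S^2}{12}.
\end{equation}

$\bullet$ Sum of the gaps:
Lemma~\ref{lem:tracking} holds for every realization of $(\theta_k)$. Take expectations, and sum over $k<N$ with weights $\omega_k=1$ for $k\le N-2$ and $\omega_{N-1}=1/\alpha$. The coefficient of each $\E\Gamma_j$ is then
\[
\sum_{k=j}^{N-2}\alpha\beta^{k-j}+\beta^{N-1-j}=1 .
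\]
Moreover, $\sum_k\omega_k\le2N$ and $\sum_k\omega_k\beta^{k+1}\le1/\alpha$. By Cauchy--Schwarz and the orthogonality of the $\xi_i$,
\[
\E\|\theta_k-\theta_j\|^2\le2\tau^2(k-j)\Big(\sum_{i=j}^{k-1}\E\|b_i\|^2+S^2\Big).
\]
For $n=k-i\ge1$ we have $\sum_{j\le i}\alpha\beta^{k-j}(k-j)\le\beta^n(n+\beta/\alpha)$. This quantity is at most $1/\alpha$, and its sum over $n\ge1$ is at most $2/\alpha^2$. Consequently
\[
\sum_k\omega_k\sum_{j\le k}\alpha\beta^{k-j}\,\E\|\theta_k-\theta_j\|^2\le2\tau^2\Big(\frac{3Y}{\alpha^2}+\frac{2NS^2}\alpha\Big),
\]
and we obtain
\begin{equation}\label{eq:gaps}
W\le2N\Lambda B+\frac Y{12}+\frac{N\alpha S^2}{18}+\frac{\Lambda m\gamma G^2}{2\alpha}.
\end{equation}

$\bullet$ Conclusion:
Adding twice \eqref{eq:gaps} to \eqref{eq:descent} gives
\[
\frac X2+\frac{7Y}{24}+W\le\frac{\Lambda(6\Delta_\phi+m\gamma G^2)}\alpha+4N\Lambda B+\frac{7N\alpha S^2}{36}.
\]
The left side is at least $(X+Y+W)/4$. Multiply by $4/N$ and use $\phi-L\le\Gamma$.
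\end{proof}

\subsection{Proofs in Sections~\ref{sec:needed} and~\ref{sec:practice}}

\begin{proof}[Proof of Proposition~\ref{prop:nojac}]
We first choose the fixed point, and then define the loss from it.

$\bullet$ The profile:
Take a smooth $s:[0,\infty)\to[0,3)$ with $s'>0$, with $s(r)=r$ on $[0,1]$, and with $s(r)=3-1/r$ for $r\ge2$. Make it steep enough on part of $(1,2)$ that $\int_1^\infty s'(r)^2r^{-1}\,dr\ge6$. Let $U(y)=s(\|y\|)\,y/\|y\|$ on $\R^2$. This is a gradient field with bounded derivatives of all orders, and
\[
\nabla U(y)\succeq c_1(1+\|y\|)^{-2}I,\qquad\|\nabla\Delta U(y)\|\le C_1(1+\|y\|)^{-3}
\]
for some $c_1,C_1>0$. The radial component of $\Delta U$ is $\lambda=s''+s'/r-s/r^2$, which is integrable and vanishes on $[0,1]$. Since $\int_1^\infty ss'=4$,
\begin{equation}\label{eq:J}
\int_0^\infty\lambda s'\ge-\tfrac12+6-4=\tfrac32 .
\end{equation}

$\bullet$ The map and the loss:
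Set $G=4+\sup\|\Delta U\|$ and $a=(\nu/(2\eta))^{1/2}=G\sqrt{24\eta}$. Define
\[
V(x)=x+U(x/a),\qquad T=K*V,\qquad R=(V-T)/\eta .
\]
The map $T$ is admissible and radial, with $\nabla T\succeq I$. It is therefore a Brenier map and a diffeomorphism of $\R^2$. In the variable $y=x/a$, the kernel is symmetric, with covariance $2\eta I$ and fourth moment $O(\eta^2)$. Taylor's formula gives, uniformly in $y$,
\begin{equation}\label{eq:taylor}
T(x)=x+U(y)+O(\eta),\qquad R(x)=-\Delta U(y)+O(\eta),
\end{equation}
and the same expansions hold after one differentiation in $y$.

A smooth radial field is a gradient, so we can define $\ell$ by
\[
\nabla\ell(T(x))=T(x)-x+R(x).
\]
Then $\partial_TL(T)=R$, and $K*(T+\eta R)=K*V=T$. For small $\eta$, \eqref{eq:taylor} gives $\|\nabla\ell\|\le G$, and also
\[
a\nabla T\succeq\big(c_1(1+\|y\|)^{-2}+a/2\big)I,\qquad a\|\nabla R\|\le C_1(1+\|y\|)^{-3}+O(\eta).
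\]
Hence $\nabla^2\ell(T)=I-(\nabla T)^{-1}+\nabla R\,(\nabla T)^{-1}$ is bounded by a constant $l_0$ independent of $\eta$.

$\bullet$ The gap:
For a unit vector $e$, write $T(re)=t(r)e$, so that $t(0)=0$, $t'>0$ and $t(r)\le r+3$. By the chain rule,
\[
\frac{d}{dr}\big[h(0;re)-h(T(re);re)\big]=-t(r)-\big(R(re)\cdot e\big)\,t'(r).
\]
Integrate from $0$ to a fixed $r\in(0,1/4]$ and use \eqref{eq:taylor}. This gives
\[
h(0;re)-h(T(re);re)\ge-1+\int_0^{r/a}\lambda(y)\big(a+s'(y)+O(\eta)\big)\,dy-O(\eta).
\]
By \eqref{eq:J}, the limit of the right side as $\eta\to0$ is at least $1/2$. Fatou's lemma, applied to the nonnegative functions $h^*(x)-h(T(x);x)$, now gives
\[
\liminf_{\eta\to0}\big(\phi-L(T)\big)\ge\tfrac12P(\|x\|\le1/4)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Let $\ell(v)=\chi(\|v-z\|)$, with $z$ uniform in the unit ball. The gradient and Hessian of $\ell$ are bounded independently of $d$. The constant map $T\equiv z$ shows that $\phi\ge1-\E_P\|z-x\|^2/8\ge3/4$.

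Fix $x$ and the random seed, and run the procedure on the zero loss. Its queries and its output are at most $n+1$ points that do not depend on $z$. By comparing volumes, each of them lies within $1/2$ of $z$ with probability at most $2^{-d}$. If none does, the run on $\ell$ is identical to this one, and $h(T(x);x)\le0$. Otherwise $h(T(x);x)\le1$. Hence $\E L(T)\le(n+1)2^{-d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inexact}]
Each $w_k$ is $G$-Lipschitz, so $\|T_k(x)-x\|\le\gamma G$ still holds. In the proof of Lemma~\ref{lem:comparison}, add $\zeta$ to the definition of $e_k$. The induction goes through, because the additional terms in the bound on $e_{k+1}$ sum to at least $\zeta-\beta\zeta-\alpha\zeta=0$. So that lemma holds with an extra error $\zeta$. The identity \eqref{eq:unroll} holds up to an error of at most $\sum_j\beta^{k-j}\alpha\zeta\le\zeta$. After integration against $\rho$, these two errors add $2m\zeta$ to $B$ in Lemma~\ref{lem:tracking}.

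The proof of Theorem~\ref{thm:outer} uses the maps only through Lemma~\ref{lem:tracking}, the displacement bound, and the independence of $x_k$ from the past. It therefore applies unchanged.
\end{proof}

\end{document}
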